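\documentclass[11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A matrix Cramér-Rao inequality for generalized Fisher information and the cost of higher order constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a covariance constraint, one elliptical $q$-Gaussian minimizes the generalized Fisher information $I_{2,q}$ in all directions at once. We determine how much of this survives when the moments of order $\alpha$ are bounded in every direction of $\R^n$ and the information has the conjugate order $\beta$. We prove a matrix Cramér-Rao inequality, with constant one for $0<q\leq1$: some quadratic form lies below the directional moments while its inverse lies below the directional information. For $n/(n+\alpha)<q\leq1$, it follows that elliptical generalized $q$-Gaussians are optimal up to an explicit factor, and that this factor is the best possible in each dimension. It is less than $1.146$ for fourth moments. Up to the same factor, the gap between the best distribution and the usual Cramér-Rao bound is the Banach-Mazur distance from the constraint to a Euclidean norm. This gap can be of order $n^{|1/2-1/\alpha|}$, and for $q=1$ we identify its leading constant in an extremal example. For $q>1$, the inequalities are proved with an additional factor that does not depend on the dimension.
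\end{abstract}
\begin{keyword}
Generalized Fisher information \sep Generalized $q$-Gaussian distributions \sep Cramér-Rao inequality \sep Brascamp-Lieb inequality \sep Banach-Mazur distance
\end{keyword}
\maketitle

\section{Introduction and preliminary definitions}

The classical Cramér-Rao inequality is an inequality between matrices. As a result, the Gaussian with a prescribed covariance has the least Fisher information in every direction simultaneously. In nonextensive thermostatistics, a scalar version of this statement is known for moments of any order $\alpha>1$: generalized $q$-Gaussians minimize a $(\beta,q)$-Fisher information when the moment of one norm is prescribed \cite{B13,B13b,LYZ05,LLYZ}. In the conclusion of \cite{B13}, Bercher asks what happens under matrix or higher order constraints. We study this question for the information $I_{\beta,q}$ of that paper, when the moments of order $\alpha$ are bounded in all directions. We begin with the definitions.

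\subsection*{Directional moments and directional Fisher information}

Throughout, $\alpha,\beta\in(1,\infty)$ satisfy $1/\alpha+1/\beta=1$, and $q>0$. We write $\|\xi\|_p=E[|\xi|^p]^{1/p}$, and $\gamma_p$ for the value of this norm on a standard Gaussian variable. On $\R^n$, $|x|$ is the Euclidean norm and $|x|_p$ the $\ell_p$ norm. For a positive definite matrix $C$ we put $|x|_C=(x^tCx)^{1/2}$. Finally, $M_q[f]=\int f^q$, and $H(X)$ is the Shannon entropy of $X$.

\begin{defn}
Let $X$ have density $f$ on $\R^n$. We call $f$ \emph{$q$-admissible} if $f^q$ belongs to the Sobolev space $W^{1,1}(\R^n)$, if $E|X|^\alpha<\infty$, and if the score
\begin{equation}
\rho=-\frac{\nabla f^q(X)}{M_q[f]\,f(X)}
\end{equation}
satisfies $I_{\beta,q}[f]:=E|\rho|^\beta<\infty$. The directional moment and the directional information of $f$ are
\begin{equation}
\sigma_f(v)=\|v\cdot X\|_\alpha,\qquad J_f(u)=\|u\cdot\rho\|_\beta .
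\end{equation}
\end{defn}

The quantity $I_{\beta,q}$ is the second generalized Fisher information of \cite{B13}. It is a constant multiple of the mean of $J_f^\beta$ over the unit sphere. If $B$ is invertible, the score of $BX$ is $(B^{-1})^t\rho$, so that $\sigma_f(v)$ and $J_f(u)$ become $\sigma_f(B^tv)$ and $J_f(B^{-1}u)$. Since $\nabla f^q=0$ almost everywhere on $\{f=0\}$, integration by parts and Hölder's inequality give
\begin{equation}
E[\rho X^t]=\Id,\qquad \sigma_f(v)\,J_f(u)\geq u\cdot v .\label{eq:CR}
\end{equation}
In particular, $\sigma_f$ and $J_f$ are norms. If $\alpha$ is an even integer, knowing $\sigma_f$ amounts to knowing the moment tensor $E[X^{\otimes\alpha}]$.

We shall recognize scores by a standard criterion. Suppose that two random vectors $Y,\eta$ satisfy $E|\eta|<\infty$ and
\begin{equation}
E[\eta\,\varphi(Y)]=E[\nabla\varphi(Y)]\quad\text{for all }\varphi\in C_c^\infty(\R^n).\label{eq:pair}
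\end{equation}
Then $Y$ has a density in $W^{1,1}$ whose score, for $q=1$, is $E[\eta\,|\,Y]$. Indeed, the mollifications of the law of $Y$ are bounded in $W^{1,1}$, hence in some $L^r$ with $r>1$. So $Y$ has a density, and (\ref{eq:pair}) identifies its gradient.

\subsection*{Generalized $q$-Gaussian distributions}

\begin{defn}
Let $q>n/(n+\alpha)$. The generalized $q$-Gaussian attached to a norm $N$ is the density proportional to $(1-(q-1)N(x)^\alpha)_+^{1/(q-1)}$, or to $\exp(-N(x)^\alpha)$ if $q=1$. It is \emph{elliptical} if $N$ comes from a scalar product.
\end{defn}

Let $\theta$ be uniform on the unit sphere of $\R^n$, and set
\begin{equation}
c_{n,\alpha}=n\,\|\theta_1\|_\alpha\,\|\theta_1\|_\beta .\label{eq:c}
\end{equation}
The following three facts are checked in the Appendix. First, the elliptical generalized $q$-Gaussians can be indexed by the positive definite matrices $C$ in such a way that
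\begin{equation}
\sigma_{G_C}(v)=|v|_C,\qquad J_{G_C}(u)=c_{n,\alpha}\,|u|_{C^{-1}} .\label{eq:ell}
\end{equation}
Second, the generalized $q$-Gaussian $G_*$ attached to the $\ell_\alpha$ norm satisfies
\begin{equation}
\sigma_{G_*}(e_1)\,J_{G_*}(e_1)=1 .\label{eq:star}
\end{equation}
Third, $1\leq c_{n,\alpha}\leq\gamma_\alpha\gamma_\beta=\lim_{n}c_{n,\alpha}$, and $c_{n,\alpha}=1$ only if $n=1$ or $\alpha=2$.

\subsection*{Matrix and higher order constraints}

For $\alpha=\beta=2$, the norms $\sigma_f$ and $J_f$ are Euclidean and (\ref{eq:CR}) is already a matrix inequality. For $q\neq1$, see Johnson and Vignat \cite{JV} and Bercher \cite{B13c}. The geometric counterpart is the inclusion between two ellipsoids found by Lutwak, Yang and Zhang \cite{LYZ02}.

For other exponents, there are sharp inequalities for one norm and its dual \cite{B13b}, and for convex functions in place of powers \cite{CLYZ}. Moment and information matrices of general order were introduced in \cite{LYZ07,LLYZ}, and affine moment-entropy inequalities appear in \cite{LYZ04,Lang}. These results compare scalar quantities, such as determinants, volumes and entropies. The information matrix of order $\beta$ in \cite{B13c} is obtained by optimizing Hölder's inequality for one scalar function of the parameter. For a location parameter it gives (\ref{eq:CR}). To our knowledge, none of these works describes the conflict between different directions when $\alpha\neq2$, which is our subject.

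\subsection*{Structure and contributions of the paper}

The paper has two parts. Section 2 contains (i) a matrix Cramér-Rao inequality for all conjugate exponents (Proposition \ref{p:matrix}), and (ii) the fact that, for $n/(n+\alpha)<q\leq1$, the largest possible loss in replacing a density by an elliptical generalized $q$-Gaussian is exactly $c_{n,\alpha}$ (Proposition \ref{p:ell}). Section 3 contains (iii) matching lower and upper bounds, up to dimension-free factors, on the amount by which (\ref{eq:CR}) must be missed under a given constraint (Proposition \ref{p:gap}), and (iv) the exact asymptotics of this amount for the $\ell_\alpha$ constraint and $q=1$ (Proposition \ref{p:asym}). For $q>1$, our inequalities carry an extra factor $\Lambda_{\beta,q}$, which we do not claim to be optimal.

\section{A matrix Cramér-Rao inequality and the extremality of $q$-Gaussians}

\subsection{For $q=1$, one ellipsoid separates the moments from the information}

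In the first result, a single matrix accounts for the moments, the information and the entropy. Let $h_\alpha$ be the entropy of the density $g_\alpha(s)\propto\exp(-|s|^\alpha/\alpha)$ on $\R$. The absolute moment of order $\alpha$ of $g_\alpha$ is one.

\begin{prop}\label{p:one}
{[}Separating ellipsoid{]} For every $1$-admissible density $f$ on $\R^n$, there is a positive definite matrix $C$ such that, for all $u,v\in\R^n$,
\begin{equation}
\sigma_f(v)\geq|v|_C,\qquad J_f(u)\geq|u|_{C^{-1}},\qquad \tfrac12\ln\det C=H(X)-nh_\alpha .\label{eq:one}
\end{equation}
\end{prop}

The two inequalities imply the one in (\ref{eq:CR}), but they cannot be deduced from the identity $E[\rho X^t]=\Id$. To see this, let $W$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. The pair $(n^{1/\alpha}W,\,n^{1/\beta}W)$ satisfies the identity, and its directional norms are $|v|_\alpha$ and $|u|_\beta$. No matrix $C$ fits these norms when $n\geq2$ and $\alpha\neq2$.

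The proof follows the strategy of Ball \cite{Ball}, who combined the contact points of an extremal ellipsoid with the geometric Brascamp-Lieb inequality. We use this inequality in the form proved by Barthe \cite{Barthe}. If orthogonal projections $P_i$ and weights $c_i>0$ satisfy $\sum c_iP_i=\Id$, then $\int\prod g_i(P_ix)^{c_i}\mathrm{d}x\leq\prod(\int g_i)^{c_i}$ for all nonnegative $g_i$ on the ranges of the $P_i$. Taking for $g_i$ the density of $P_iX$ and using the nonnegativity of relative entropy gives
\begin{equation}
H(X)\leq\sum c_i\,H(P_iX)\label{eq:BL}
\end{equation}
when the entropies are finite. This entropic form is due to Carlen and Cordero-Erausquin \cite{CC}. See \cite{AC} for its reading as a comparison with Gaussian vectors. Here we choose an extremal problem whose contact points produce lines for the moments and hyperplanes for the information.

\begin{proof}
The density $f$ and its marginals lie in $W^{1,1}$, hence in some $L^r$ with $r>1$, and they have a finite moment. All their entropies are therefore finite.

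\emph{Step 1: bounds in one direction.} For a unit vector $u$, let $P_u=\Id-uu^t$. We claim that, for unit vectors $u,v$,
\begin{align}
H(v\cdot X)&\leq h_\alpha+\ln\sigma_f(v),\label{eq:me}\\
H(X)-H(P_uX)&\geq h_\alpha-\ln J_f(u),\label{eq:stam}
\end{align}
where $H(P_uX)=0$ if $n=1$. The first bound is the maximum entropy property of $g_\alpha$.

For $n=1$, the second bound is the generalized Stam inequality of \cite{LYZ05}, and we recall the argument. Let $F$ be the distribution function of $X$. On the interval $\{0<F<1\}$, let $T$ be the nondecreasing $C^1$ map that sends $f$ to $g_\alpha$, so that $f=g_\alpha(T)\,T'$. Then
\[
h_\alpha-H(X)=E[\ln T'(X)]\leq\ln E[T'(X)]=\ln E[\rho\,T(X)]\leq\ln\|\rho\|_\beta .
\]
The boundary terms vanish because $f\leq\|\rho\|_\beta\min(F,1-F)^{1/\alpha}$, whereas $|T|$ grows at most logarithmically in $1/\min(F,1-F)$.

For $n\geq2$, Fubini's theorem shows that the conditional density of $u\cdot X$ given $P_uX$ is almost surely $1$-admissible, with score $u\cdot\rho$. We apply the one-dimensional bound to it, take expectations, and use Jensen's inequality. This gives (\ref{eq:stam}).

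Put $\Delta=\exp(2H(X)-2nh_\alpha)$. If $n=1$, then $C=\Delta$ satisfies (\ref{eq:one}). We now assume $n\geq2$.

\emph{Step 2: an extremal matrix.} Let $\mathcal C$ be the set of positive semidefinite matrices $C$ such that
\begin{equation}
v^tCv\leq\sigma_f(v)^2,\qquad u^t\adj(C)\,u\leq\Delta\,J_f(u)^2\qquad\text{for all }u,v,\label{eq:feasible}
\end{equation}
where $\adj$ denotes the adjugate. This set is compact and contains the small positive multiples of $\Id$. So the determinant attains a positive maximum on $\mathcal C$. Replacing $X$ by $BX$ multiplies $\Delta$ by $(\det B)^2$ and changes $\mathcal C$ into $B\mathcal CB^t$. The statement (\ref{eq:one}) transforms in the same way, so we may assume that the maximum is attained at $\Id$.

Consider the contact sets
\[
V=\{v:|v|=1,\ \sigma_f(v)=1\},\qquad U=\{u:|u|=1,\ \Delta J_f(u)^2=1\}.
\]
Let $\mathcal K$ be the convex hull of the matrices $vv^t$, $v\in V$, and $P_u/(n-1)$, $u\in U$. It is compact and its elements have trace one. We claim that $\Id/n\in\mathcal K$.

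Suppose not. We separate $\Id/n$ strictly from $\mathcal K$ and subtract a multiple of $\Id$ from the separating matrix. This gives a symmetric $A$ with $\tr(AQ)<0<\tr A$ for all $Q\in\mathcal K$. (If $\mathcal K$ is empty, take $A=\Id$.) For $C_\varepsilon=\Id+\varepsilon A$ and unit vectors $u,v$,
\[
v^tC_\varepsilon v=1+\varepsilon\tr(Avv^t),\qquad u^t\adj(C_\varepsilon)u=1+\varepsilon\tr(AP_u)+O(\varepsilon^2).
\]
The first order terms are uniformly negative on neighborhoods of $V$ and $U$ in the sphere. Outside these neighborhoods, $\Id$ satisfies (\ref{eq:feasible}) with a uniform margin. Hence $C_\varepsilon\in\mathcal C$ and $\det C_\varepsilon>1$ for small $\varepsilon>0$, a contradiction.

There are thus finitely many $v_j\in V$, $u_i\in U$ and positive weights such that
\begin{equation}
\Id=\sum_j\nu_j\,v_jv_j^t+\sum_i\mu_i\,P_{u_i},\qquad n=\sum_j\nu_j+(n-1)\sum_i\mu_i .\label{eq:john}
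\end{equation}

\emph{Step 3: conclusion.} By (\ref{eq:me}), $H(v_j\cdot X)\leq h_\alpha$. By (\ref{eq:stam}) and the definition of $U$,
\[
H(P_{u_i}X)\leq H(X)-h_\alpha-\tfrac12\ln\Delta=(n-1)h_\alpha .
\]
Now (\ref{eq:BL}) and (\ref{eq:john}) give $H(X)\leq nh_\alpha$, that is, $\Delta\leq1$. Take $C=\Delta^{1/n}\Id$, whose determinant is $\Delta$. Since $\Id\in\mathcal C$, we have $\sigma_f(v)^2\geq|v|^2\geq|v|_C^2$ and $J_f(u)^2\geq|u|^2/\Delta\geq|u|_{C^{-1}}^2$.
\end{proof}

As an illustration, let $N$ be the gauge of a convex body $K$ with the origin in its interior, and let $f\propto\exp(-N^\alpha/\alpha)$. Then $X=R\Theta$, where $\Theta$ follows the normalized cone measure on $\partial K$, $R$ is independent of $\Theta$, and $E[R^\alpha]=n$. The score is $R^{\alpha-1}\nabla N(\Theta)$. We obtain a matrix $C$ with
\[
n\,E|v\cdot\Theta|^\alpha\geq|v|_C^\alpha,\qquad n\,E|u\cdot\nabla N(\Theta)|^\beta\geq|u|_{C^{-1}}^\beta .
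\]
With these normalizations, an ellipsoid lies between the polar $L_\beta$ projection body and the $L_\alpha$ centroid body of $K$. The case $\alpha=2$ is the inclusion of \cite{LYZ02} for convex bodies.

\subsection{A random dilation reduces every $q$ to $q=1$}

Inequality (\ref{eq:BL}) is specific to the Shannon entropy, so for $q\neq1$ we transform the density. Set
\begin{equation}
k=\frac{q}{q-1},\qquad a=\begin{cases}-k&\text{for }q<1,\\ k+\max(2,\beta)&\text{for }q>1.\end{cases}
\end{equation}
Let $S$ have the Gamma density proportional to $s^{a-1}e^{-s}$. We define $\Lambda_{\beta,1}=1$ and
\begin{equation}
\Lambda_{\beta,q}=E\left[\Big(\frac aS\Big)^{\beta-1}\Big|\frac{k+a-S}{k}\Big|^\beta\right]^{1/\beta}\quad\text{for }q\neq1 .\label{eq:Lambda}
\end{equation}
For $q<1$, the expectation is $E[S/a]$. Therefore
\begin{equation}
\Lambda_{\beta,q}=1\quad\text{for all }0<q\leq1 .
\end{equation}
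For $q>1$, the expectation is finite since $a>\beta-1$. It is continuous in $k\in[1,\infty)$ and tends to $1$ as $k\to\infty$, because $S/a$ and $a/S$ then tend to $1$ in every $L^p$. So $\Lambda_{\beta,q}$ is bounded in $q$ and tends to $1$ as $q\to1$.

Moreover, $\Lambda_{\beta,q}$ is the $L^\beta$ norm of $a(k+a-S)/(kS)$ under the law of $S$ weighted by $S/a$. For $a=k+2$, the $L^2$ norm is $(k+2)/k$. Hence $\Lambda_{\beta,q}\leq3-2/q$ when $q>1$ and $\alpha\geq2$.

\begin{prop}\label{p:dil}
{[}Reduction to $q=1${]} For every $q$-admissible density $f$, there is a $1$-admissible density $g$ with $\sigma_g=\sigma_f$ and $J_g\leq\Lambda_{\beta,q}\,J_f$.
\end{prop}

The construction is suggested by the representation of heavy-tailed $q$-exponentials as Gamma mixtures of exponentials, which is familiar in superstatistics \cite{BC}. We run this representation backwards, starting from an arbitrary density.

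\begin{proof}
Let $q\neq1$. Write $f_q=f^q/M_q[f]$ for the escort density and $w=f_q/f$ on $\{f>0\}$. Note that $w$ is a constant multiple of $f_q^{1/k}$. Let $Z$ have density $f_q$ and be independent of $S$, and put
\[
R=\frac{S}{a\,w(Z)},\qquad Y=R^{1/\alpha}Z .
\]
Then $E|v\cdot Y|^\alpha=E[S/a]\int|v\cdot x|^\alpha f_q/w\,\mathrm{d}x=\sigma_f(v)^\alpha$.

The joint density of $(Z,R)$ is
\[
p(x,r)=\frac{f_q(x)\,(a\,w(x))^a\,r^{a-1}e^{-a r w(x)}}{\Gamma(a)}
\]
on $\{f>0\}$, and zero elsewhere. For fixed $r$ it has the form $\Psi(f_q(x))$, with $\Psi(0)=0$ and $\Psi(t)=b_1t^{1+a/k}\exp(-b_2t^{1/k})$ for some $b_1,b_2>0$. For both choices of $a$, the function $\Psi$ is $C^1$ on $[0,\infty)$ and has a bounded derivative. So $p(\cdot,r)\in W^{1,1}$. Let $\rho(x)$ be the score of $f$ as a function of $x$, so that $\nabla f_q/f_q=-\rho/w$. The chain rule gives
\[
\nabla_xp=-p\,\frac{k+a-arw}{k}\,\frac{\rho}{w}.
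\]
Define
\[
\eta=R^{-1/\alpha}\,\frac{k+a-S}{k}\,\frac{\rho(Z)}{w(Z)}
=\Big(\frac aS\Big)^{1/\alpha}\frac{k+a-S}{k}\;w(Z)^{-1/\beta}\rho(Z).
\]
By independence, and since $\beta/\alpha=\beta-1$,
\[
E|u\cdot\eta|^\beta=\Lambda_{\beta,q}^\beta\int|u\cdot\rho|^\beta\,\frac{f_q}{w}\,\mathrm{d}x=\Lambda_{\beta,q}^\beta\,J_f(u)^\beta .
\]
In particular $\eta$ is integrable. For $\varphi\in C_c^\infty$, an integration by parts in $x$ at fixed $r$ gives
\[
E[\nabla\varphi(Y)]=-\iint r^{-1/\alpha}\varphi(r^{1/\alpha}x)\,\nabla_xp\;\mathrm{d}x\,\mathrm{d}r=E[\eta\,\varphi(Y)].
\]
By (\ref{eq:pair}), $Y$ has a density $g\in W^{1,1}$ with score $E[\eta\,|\,Y]$. Conditional expectation does not increase the $L^\beta$ norm, and the result follows.
\end{proof}

\begin{prop}\label{p:matrix}
{[}Matrix Cramér-Rao inequality{]} Let $q>0$. For every $q$-admissible density $f$ on $\R^n$, there is a positive definite matrix $C$ such that
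\begin{equation}
\sigma_f(v)\geq|v|_C\quad\text{and}\quad\Lambda_{\beta,q}\,J_f(u)\geq|u|_{C^{-1}}\qquad\text{for all }u,v.\label{eq:matrix}
\end{equation}
For $n/(n+\alpha)<q\leq1$, the constant $\Lambda_{\beta,q}=1$ cannot be lowered.
\end{prop}

\begin{proof}
Apply Proposition \ref{p:one} to the density $g$ of Proposition \ref{p:dil}. The last assertion follows from (\ref{eq:star}), since $|e_1|_C\,|e_1|_{C^{-1}}\geq1$.
\end{proof}

\subsection{Elliptical $q$-Gaussians are optimal up to an explicit factor}

We can now say how far the extremal property of elliptical $q$-Gaussians extends beyond covariance constraints.

\begin{prop}\label{p:ell}
{[}Extremality up to $c_{n,\alpha}${]} Let $q>n/(n+\alpha)$. For every $q$-admissible density $f$ on $\R^n$, there is an elliptical generalized $q$-Gaussian $G$ such that
\begin{equation}
\sigma_G(v)\leq\sigma_f(v)\quad\text{and}\quad J_G(u)\leq\Lambda_{\beta,q}\,c_{n,\alpha}\,J_f(u)\qquad\text{for all }u,v.\label{eq:dom}
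\end{equation}
The statement becomes false if $\Lambda_{\beta,q}\,c_{n,\alpha}$ is replaced by a number smaller than $c_{n,\alpha}$. In particular, for $q\leq1$ the best constant is exactly $c_{n,\alpha}$.
\end{prop}

\begin{proof}
Take $G=G_C$ with $C$ from Proposition \ref{p:matrix}, and use (\ref{eq:ell}). For the converse take $f=G_*$. By (\ref{eq:ell}) and (\ref{eq:star}), every elliptical $G$ satisfies
\[
\sigma_G(e_1)\,J_G(e_1)\geq c_{n,\alpha}=c_{n,\alpha}\,\sigma_f(e_1)\,J_f(e_1).
\]
So $\sigma_G\leq\sigma_f$ forces $J_G(e_1)\geq c_{n,\alpha}J_f(e_1)$.
\end{proof}

For fourth moments, $c_{2,4}\simeq1.040$, and $c_{n,4}\leq\gamma_4\gamma_{4/3}<1.146$ in every dimension. Averaging the $\beta$-th power of (\ref{eq:dom}) over the sphere also gives
\[
I_{\beta,q}[G]^{1/\beta}\leq\Lambda_{\beta,q}\,c_{n,\alpha}\,I_{\beta,q}[f]^{1/\beta}.
\]
Thus, under any family of upper bounds on directional moments of order $\alpha$, the minimum of $I_{\beta,q}^{1/\beta}$ is given within this factor by an optimization over one matrix.

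\section{Lower bounds under higher order constraints}

Fix a norm $N$ on $\R^n$, with dual norm $N_*$, and impose the constraint $\sigma_f\leq N$. By (\ref{eq:CR}), this implies the Cramér-Rao bound
\begin{equation}
J_f(u)\geq N_*(u).\label{eq:ideal}
\end{equation}
For $q>n/(n+\alpha)$, this bound is sharp in each direction taken separately. Indeed, let $Z$ follow a dilate of $G_*$ with $\sigma(e_1)=J(e_1)=1$. Complete $u/N_*(u)$ to a basis, multiply the other basis vectors by $\varepsilon$, and let $B$ be the matrix with these columns. Then $BZ$ satisfies $J(u)=N_*(u)$ and $\sigma\leq(1+O(\varepsilon))N$, and a dilation restores the constraint.

What remains is to know how close one density can come to (\ref{eq:ideal}) in all directions.

\begin{defn}
The \emph{gap} of the constraint $N$ is
\begin{equation}
\mathcal G_q(N)=\inf\Big\{\max_{u\neq0}\frac{J_f(u)}{N_*(u)}:\ f\text{ is $q$-admissible},\ \sigma_f\leq N\Big\}.
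\end{equation}
The Banach-Mazur distance $d(N)$ from $N$ to the Euclidean norm is the least $d$ such that $|\cdot|_C\leq N\leq d\,|\cdot|_C$ for some $C$.
\end{defn}

\subsection{The gap is the distance to a Euclidean norm}

\begin{prop}\label{p:gap}
{[}Size of the gap{]} For every norm $N$ on $\R^n$,
\begin{alignat}{2}
\text{(a)}\quad&\mathcal G_q(N)\geq\max\Big\{\frac{d(N)}{\Lambda_{\beta,q}},\ \frac{c_{n,\alpha}}{d(N)}\Big\}&\qquad&\text{for }q>0,\\
\text{(b)}\quad&\mathcal G_q(N)\leq c_{n,\alpha}\,d(N)&&\text{for }q>n/(n+\alpha).
\end{alignat}
\end{prop}

\begin{proof}
Suppose that $\sigma_f\leq N$ and $J_f\leq\tau N_*$. Proposition \ref{p:matrix} gives $C$ with $|\cdot|_C\leq N$ and $|\cdot|_{C^{-1}}\leq\Lambda_{\beta,q}\tau N_*$. By duality, the second inequality reads $N\leq\Lambda_{\beta,q}\tau|\cdot|_C$. Hence $d(N)\leq\Lambda_{\beta,q}\tau$.

For the other two bounds, choose coordinates in which $|\cdot|\leq N\leq d\,|\cdot|$, with $d=d(N)$. Then $N_*\leq|\cdot|\leq d\,N_*$. Averaging $\sigma_f^\alpha$ and $J_f^\beta$ over the unit sphere gives $\|\theta_1\|_\alpha\|X\|_\alpha\leq d$ and $\|\theta_1\|_\beta\|\rho\|_\beta\leq\tau$. Since $n=E[\rho\cdot X]\leq\|X\|_\alpha\|\rho\|_\beta$, we get $c_{n,\alpha}\leq d\tau$. This completes (a).

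Finally, $G_{\Id}$ satisfies the constraint, and its directional information is $c_{n,\alpha}|\cdot|\leq c_{n,\alpha}\,d\,N_*$. This proves (b).
\end{proof}

The bound (b) is an equality for Euclidean $N$. For $q\leq1$, (a) gives $\mathcal G_q(N)\geq\sqrt{c_{n,\alpha}}$ whatever $N$ is. So in this range, if $n\geq2$ and $\alpha\neq2$, there is no constraint $N$ for which (\ref{eq:ideal}) can be approached in all directions at once.

The constraints of most interest are the \emph{moment norms} $N(v)=\|v\cdot X_0\|_\alpha$, where $X_0$ is a given random vector. They correspond to $n$-dimensional subspaces of $L^\alpha$. Lewis \cite{Lewis} proved that such subspaces satisfy $d(N)\leq n^{|1/2-1/\alpha|}$. Equality holds for the $\ell_\alpha$ norm \cite{TJ}, which is the moment norm of the vector $n^{1/\alpha}W$ of Section 2.1. Therefore, for $q>n/(n+\alpha)$,
\begin{equation}
\Lambda_{\beta,q}^{-1}\;n^{|\frac12-\frac1\alpha|}\ \leq\ \sup_{N\text{ moment norm}}\mathcal G_q(N)\ \leq\ \gamma_\alpha\gamma_\beta\;n^{|\frac12-\frac1\alpha|}.\label{eq:worst}
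\end{equation}
For example, with fourth moments and $q=1$, the largest gap lies between $n^{1/4}$ and $1.146\,n^{1/4}$ for every $n$. With second moments it is $1$.

\subsection{The leading constant for the $\ell_\alpha$ constraint}

For $q=1$, the factor left undetermined in the extremal example can be identified asymptotically. Write $\bar s=\min(s,2)$, and define
\begin{equation}
\kappa_\alpha=\inf_g\ \|\xi\|_{\bar\alpha}\,\Big\|\frac{g'(\xi)}{g(\xi)}\Big\|_{\bar\beta},\label{eq:kappa}
\end{equation}
where $g$ runs over the densities in $W^{1,1}(\R)$ and $\xi$ has density $g$.

\begin{prop}\label{p:asym}
{[}Asymptotic gap{]} Let $\alpha\neq2$ and $p=\max(\alpha,\beta)$. Then
\begin{equation}
\lim_{n\to\infty}n^{-|\frac12-\frac1\alpha|}\,\mathcal G_1(|\cdot|_\alpha)=\gamma_p\,\kappa_\alpha .
\end{equation}
\end{prop}

\begin{proof}
For a random vector $Z$ in $\R^n$ and $s\in\{\alpha,\beta\}$, put
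\[
[Z]_s=\omega_s\max_{|w|_s=1}\|w\cdot Z\|_s,\qquad
\omega_s=\begin{cases}1&\text{for }s<2,\\ n^{1/s-1/2}/\gamma_s&\text{for }s>2.\end{cases}
\]
The product $[X]_\alpha[\rho]_\beta$ is invariant under dilations, and $|1/2-1/\alpha|=1/2-1/p$. So we must prove that $\inf_f[X]_\alpha[\rho]_\beta\to\kappa_\alpha$. Let $L$ be a uniform index in $\{1,\dots,n\}$, independent of everything else. We first establish two facts.
\begin{enumerate}
\item[(i)] If the $Z_i$ are independent copies of a fixed symmetric variable $\zeta\in L^s$, then $\limsup_n[Z]_s\leq\|\zeta\|_{\bar s}$.
\item[(ii)] For any $Z$, $\|Z_L\|_{\bar s}\leq\max(1,\gamma_s)\,[Z]_s$. If $Z_L$ tends in law to $\zeta$ along a sequence with $n\to\infty$, then $\liminf[Z]_s\geq\|\zeta\|_{\bar s}$.
\end{enumerate}

\emph{The case $s<2$.} In (i), symmetry and Jensen's inequality give
\[
E|w\cdot Z|^s\leq E\Big(\sum w_i^2Z_i^2\Big)^{s/2}\leq|w|_s^s\,E|\zeta|^s .
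\]
For (ii), take $w=e_i$, average over $i$, and use Fatou's lemma.

\emph{The case $s>2$.} In the setting of (i), Khintchine's inequality gives $\|w\cdot Z\|_s\leq K_s\|\zeta\|_s$ for $|w|=1$. Moreover,
\begin{equation}
\|w\cdot Z\|_s\to\gamma_s\|\zeta\|_2\quad\text{when }|w|=1\text{ and }|w|_\infty\to0.\label{eq:clt}
\end{equation}
For bounded $\zeta$, this is Lindeberg's theorem, with uniform integrability given by Khintchine's inequality for a higher moment. The general case follows by truncating $\zeta$.

To prove (i), choose a maximizing $w$ and normalize it by $|w|=1$. Then
\[
\gamma_s[Z]_s=\frac{\|w\cdot Z\|_s}{n^{1/2-1/s}|w|_s},\qquad n^{1/2-1/s}|w|_s\geq\max\{1,\ n^{1/2-1/s}|w|_\infty\}.
\]
Along a subsequence where $|w|_\infty\to0$, we use (\ref{eq:clt}). Along a subsequence where $|w|_\infty$ stays away from zero, the ratio tends to zero. This proves (i).

To prove (ii), let $\epsilon$ be uniform on $\{-1,1\}^n$ and independent of $Z$. Since $|\epsilon|_s=n^{1/s}$,
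\[
\gamma_s[Z]_s\geq n^{-1/2}\|\epsilon\cdot Z\|_s\geq n^{-1/2}\|\epsilon\cdot Z\|_2=\|Z_L\|_2 .
\]
Now fix $T>0$. There is a sequence $\delta_n\to0$ such that
\[
n^{-1/2}\|\epsilon\cdot z\|_s\geq\gamma_s\,n^{-1/2}|z|-\delta_n\qquad\text{for all }z\in[0,T]^n .
\]
This is trivial for $|z|\leq n^{1/4}$. Otherwise $|z|_\infty/|z|\leq Tn^{-1/4}$, and it follows from (\ref{eq:clt}) for random signs. The function $z\mapsto E|\epsilon\cdot z|^s$ is even and convex in each coordinate, hence nondecreasing in each $|z_i|$. We apply the last bound to $z_i=\min(|Z_i|,T)$ and take the $L^s$ norm in $Z$, which dominates the $L^2$ norm. The result is
\[
\gamma_s[Z]_s\geq\gamma_s\,\|\min(|Z_L|,T)\|_2-\delta_n .
\]
Letting $n\to\infty$ and then $T\to\infty$ proves (ii).

\emph{The lower bound.} Take any sequence of $1$-admissible densities, in dimensions tending to infinity, with $[X]_\alpha=1$ and $[\rho]_\beta\to\ell<\infty$. By (ii), $X_L$ is bounded in $L^{\bar\alpha}$ and $\rho_L$ in $L^{\bar\beta}$. Along a subsequence, $(X_L,\rho_L)$ therefore tends in law to a pair $(\xi,\eta)$. For $\varphi\in C_c^\infty(\R)$, we have $E[\rho_L\,\varphi(X_L)]=E[\varphi'(X_L)]$. This identity passes to the limit because $\bar\beta>1$. By (\ref{eq:pair}), $\xi$ has a density in $W^{1,1}$ with score $E[\eta\,|\,\xi]$. Using (ii) again,
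\[
\kappa_\alpha\leq\|\xi\|_{\bar\alpha}\|\eta\|_{\bar\beta}\leq\ell .
\]

\emph{The upper bound.} We check that the infimum (\ref{eq:kappa}) may be restricted to even $1$-admissible densities. Replacing $g(x)$ by $(g(x)+g(-x))/2$ preserves the moment. It does not increase the second factor, by convexity of $\int|g'|^{\bar\beta}g^{1-\bar\beta}$.

If $\alpha>2$, we then multiply $g$ by $e^{-\delta x^2}$ and renormalize. All moments become finite, the score changes by $2\delta x$, and both factors converge as $\delta\to0$.

If $\alpha<2$, we instead add $\delta\chi$ to $\xi$, where $\chi$ is an independent standard Gaussian variable. The new score is a conditional expectation of the old one, so its $L^2$ norm does not increase. It is also a conditional expectation of $\chi/\delta$, so it belongs to $L^\beta$. The moment converges as $\delta\to0$.

For an even $1$-admissible $g$, take $f(x)=\prod g(x_i)$. Fact (i) applies to both $X$ and $\rho$. It shows that $\limsup[X]_\alpha[\rho]_\beta$ is at most the product in (\ref{eq:kappa}), which ends the proof.
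\end{proof}

By (\ref{eq:ell}), the best elliptical generalized Gaussian gives the limit $\gamma_\alpha\gamma_\beta$, which corresponds to a standard Gaussian $g$ in (\ref{eq:kappa}). This $g$ is not a critical point. Indeed, the Euler-Lagrange equation would make $|x|^{\bar\alpha}$ an affine function of $\bar\beta|x|^{\bar\beta-2}-|x|^{\bar\beta}$ for $x\neq0$, which is impossible for $\alpha\neq2$. Hence $\gamma_p\kappa_\alpha<\gamma_\alpha\gamma_\beta$: under the $\ell_\alpha$ constraint and in high dimension, product densities do strictly better than elliptical generalized Gaussians.

\section{Conclusion}

For $n/(n+\alpha)<q\leq1$, we have measured what is lost when a covariance constraint is replaced by bounds on all directional moments of order $\alpha$. The matrix form of the Cramér-Rao inequality survives with constant one. The extremality of elliptical $q$-Gaussians survives up to the factor $c_{n,\alpha}$, and up to no smaller one. Simultaneous attainment of the Cramér-Rao bound does not survive when $n\geq2$ and $\alpha\neq2$: every density misses it, in some direction, by at least the Banach-Mazur distance of the constraint.

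Three limitations should be kept in mind. For $q>1$, we do not know whether $\Lambda_{\beta,q}$ can be replaced by one, as it can for $\alpha=2$. Our constraints are upper bounds, so the lower bounds apply also to exactly prescribed moments, but the comparison densities need not have these exact moments. Finally, we have not treated the unnormalized information $\phi_{\beta,q}=(M_q/q)^\beta I_{\beta,q}$ of \cite{B13}, except for $q=1$, where the two coincide.

\section{Appendix - Directional measures of generalized $q$-Gaussians}

Let $G$ be the generalized $q$-Gaussian attached to a norm $N$. Differentiating $G^q$ shows that its score is
\[
\rho=\lambda\,N(X)^{\alpha-1}\nabla N(X)
\]
for a constant $\lambda>0$. In particular $|\rho|^\beta$ is at most a constant times $|X|^\alpha$. For $q<1$, $G$ decays like $|x|^{-\alpha/(1-q)}$, and the condition $q>n/(n+\alpha)$ makes both $G^q$ and $|x|^\alpha G$ integrable. For $q\geq1$ this integrability is clear. So $G$ is $q$-admissible.

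If $N$ is the $\ell_\alpha$ norm, then $\rho_1=\lambda|X_1|^{\alpha-1}\operatorname{sign}X_1$. Hölder's inequality is then an equality for $E[\rho_1X_1]=1$, which gives (\ref{eq:star}).

If $N$ is the Euclidean norm, then $X=R\theta$ with $R$ independent of $\theta$, and $\rho=\lambda R^{\alpha-1}\theta$. The trace of the identity in (\ref{eq:CR}) gives $\lambda E[R^\alpha]=n$. Since $(\alpha-1)\beta=\alpha$,
\[
\sigma_G(v)=E[R^\alpha]^{1/\alpha}\|\theta_1\|_\alpha\,|v|,\qquad
J_G(u)=\lambda E[R^\alpha]^{1/\beta}\|\theta_1\|_\beta\,|u| .
\]
The product of the two coefficients is $c_{n,\alpha}$. The elliptical generalized $q$-Gaussians are the invertible linear images of this one, and (\ref{eq:ell}) follows.

By Hölder's inequality, $c_{n,\alpha}\geq nE[\theta_1^2]=1$. Equality requires $|\theta_1|^\alpha$ to be proportional to $|\theta_1|^\beta$, that is, $n=1$ or $\alpha=2$. Finally, let $\chi$ be a standard Gaussian vector in $\R^n$. Then $\gamma_s=\|\theta_1\|_s\|\chi\|_s$, so that
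\[
c_{n,\alpha}=\gamma_\alpha\gamma_\beta\,\frac{n}{\|\chi\|_\alpha\|\chi\|_\beta}.
\]
The fraction is at most one because $n=E|\chi|^2\leq\|\chi\|_\alpha\|\chi\|_\beta$. It tends to one because $\|\chi\|_s/\sqrt n\to1$ for each $s$.

\end{document}
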